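# Estimation of a quadratic functional of a density in one pass with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\int f^2$ from an $n$-sample that is read once by an algorithm with $m$ bits of memory. For bounded densities on $[0,1]$ in a Haar–Besov body of smoothness $\alpha>0$, and for $m\ge\log^4 n$, we determine the minimax quadratic risk up to constant factors. The unconstrained rate requires of the order of $n\log n$ bits if $\alpha<1/4$, $n$ bits if $\alpha=1/4$, and $n^{1/(2\alpha)-1}\log n$ bits if $1/4<\alpha<1/2$. If $\alpha\ge1/2$, then $\log^4n$ bits suffice. For $m=\lfloor n^\gamma\rfloor$, $0<\gamma<1$, and a known bound on $f$, we construct an adaptive penalized estimator whose logarithmic loss is optimal, except possibly at $\alpha=\gamma/4$. The lower bounds rest on an inequality for the Fisher information retained by a one-pass algorithm. It also gives the sample–memory trade-off for testing uniformity on a finite alphabet, up to constants, for separation at most $1/240$ and memory at least a multiple of $\log n$.

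**Mathematics Subject Classification.** 62G05, 62G10, 62G20, 68W27.

**Keywords and phrases.** Quadratic functionals, memory constraints, adaptive estimation, efficient estimation, uniformity testing.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with a bounded density $f$ on $[0,1]$. We want to know how much of the sample must be remembered in order to estimate $\theta=\int f^2$ with a given accuracy.

When the whole sample is available, the best rate over a class of smoothness $\alpha$ is $n^{-1/2}\vee n^{-4\alpha/(1+4\alpha)}$, and efficient estimators exist for $\alpha>1/4$. These results are due to Bickel and Ritov [5], Birgé and Massart [6] and Laurent [17]. Efromovich and Low [12] showed that not knowing $\alpha$ costs a logarithmic factor below $1/4$. Laurent [18] reached their bound by penalizing $U$-statistics built on the Haar basis, and Giné and Nickl [13] reached it with kernels. All these estimators keep either the sample or a fine summary of it. For instance, the bias bound for a histogram reaches $n^{-1/2}$ only with $n^{1/(4\alpha)}$ bins.

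Inference with limited memory is surveyed in [4]. One-pass estimation of a function is studied in [19], and that of a discrete entropy in [21]. The analogue of $\theta$ for arbitrary data streams is the second frequency moment. It can be sketched by the method of Alon, Matias and Szegedy [2], and sharp worst-case lower bounds are due to Braverman and Zamir [8]. Worst-case bounds do not apply to a sample from a smooth density.

The closest work concerns testing uniformity on $K$ letters against alternatives at distance $\varepsilon$. Diakonikolas, Gouleakis, Kane and Rao [11] gave a test with $O(K\log K/(n\varepsilon^4))$ bits in a range of parameters. They proved it optimal under restrictions that include $n\le K^{0.9}$, while their general lower bound is of order $K/(n\varepsilon^2)$. Canonne and Yang [9] gave a test with $O(K^2\log n/(n^2\varepsilon^4))$ bits. These bounds leave a polynomial gap when $n$ is much larger than $K$, and this is the case that governs root-$n$ estimation of $\theta$.

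We close this gap, logarithms included, and obtain the minimax risk for $\theta$ over bounded densities in a Besov body whenever $m\ge\log^4n$. A second critical smoothness appears. Between $\alpha=1/4$ and $\alpha=1/2$, the memory needed for root-$n$ estimation decreases from linear to polylogarithmic. For polynomial memory we also study adaptation, which raises a new difficulty because the resolution levels compete for the same bits.

Section 2 describes the model and the basic statistics, and Section 3 states the results. The information inequality behind the lower bounds is given in Section 4. The proofs are in Section 5 and the Appendix.

## 2. Estimation *via* sketches

Let $\psi=\mathbb 1_{[0,1/2)}-\mathbb 1_{[1/2,1)}$. For $j\ge0$ and $0\le i<2^j$, set
$$\beta_{j,i}=2^{j/2}\int f(x)\psi(2^jx-i)\,dx,\qquad q_j=\sum_i\beta_{j,i}^2 ,$$
so that $\theta=1+\sum_{j\ge 0}q_j$. For $\alpha,R>0$ and $M>1$, let $\mathcal F(\alpha,R,M)$ be the set of densities on $[0,1]$ with $\|f\|_\infty\le M$ and $q_j\le R^22^{-2j\alpha}$ for all $j$. We write
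$$L_n=\frac2n\sum_{t=1}^n(f(X_t)-\theta),\qquad \ell(x)=1+|\log x|.$$

A *one-pass algorithm with $m$ bits* has states
$$Z_t=G_t(Z_{t-1},X_t,\omega)\in\{1,\dots,2^m\},\qquad Z_0=1,$$
and outputs a function of $(Z_n,\omega)$. The maps $G_t$ are arbitrary measurable maps, and $\omega$ is a source of randomness independent of the sample. Neither $t$ nor $\omega$ is charged to the memory. We denote by $\mathcal A(n,m)$ the set of estimators, or tests, obtained in this way.

Fix a level $j$, put $k=2^j$ and $q=q_j$, and consider a block of $N\ge2$ observations. Let $N_i$ be the number of them in the cell $[i/k,(i+1)/k)$. Let $D_i$ be the number in the left half of this cell minus the number in its right half. The usual unbiased estimator of $q$ is
$$U=\sum_iU_i,\qquad U_i=\frac{k\,(D_i^2-N_i)}{N(N-1)} .$$
Taking $N=n$, summing over the levels $j<J$ and adding $1$ gives the projection estimator $\widehat\theta_J$ of [18], which requires $2^J$ counters. Hoeffding's decomposition (formula (8) of [18]) gives
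$$\mathbb E\Big(\widehat\theta_J-1-\sum_{j<J}q_j-L_n\Big)^2\le C(M)\Big(\frac{2^J}{n^2}+\frac1n\sum_{j\ge J}q_j\Big).\tag{1}$$
At finer levels we replace $U$ by one of two statistics that need less memory.

**Hashing.** Following [2, 10], give each cell a uniform sign $s_i$ and a uniform label $h(i)\in\{1,\dots,w\}$, all independent. Set
$$U^H=\frac{k}{N(N-1)}\Big[\sum_{b=1}^w\Big(\sum_{h(i)=b}s_iD_i\Big)^2-N\Big].$$
This requires $w$ counters. With one more accumulator, we can average $U^H$ over consecutive blocks, drawing new signs and labels for each block. The cost is $O(w\log n)$ bits.

**Subsampling.** Draw a uniform subset $W$ of $pk$ cells, where $pk$ is a positive integer. Retain only the observations that fall in these cells, and set
$$U^S=p^{-1}\sum_{i\in W}U_i.$$
We say that an *overflow* occurs if more than $2MpN$ observations are retained. The algorithm then stops counting and returns $0$ in place of $U^S$.

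**Lemma 1.** *Let $\|f\|_\infty\le M$, and let $C$ denote constants depending only on $M$.*

*(i) $\mathbb EU=q$ and $\operatorname{Var}U\le C(q/N+k/N^2)\le Ck^{-1}(q+k/N)^2$.*

*(ii) Given the observations, $U^H$ and $U^S$ have mean $U$. Their conditional variances are at most $\frac2w\big(U+\frac k{N-1}\big)^2$ and $\frac1p\sum_iU_i^2$ respectively. Moreover,*
$$\mathbb E(U^H-q)^2\le C\Big(\frac1w+\frac1k\Big)\Big(q+\frac kN\Big)^2,\qquad \mathbb E(U^S-q)^2\le\frac Cp\Big(\frac q{k\wedge N}+\frac k{N^2}\Big).$$

*(iii) If $pN\ge1$, subsampling uses at most $Cp(k\wedge N)\ell(N/k)$ bits, and an overflow has probability at most $e^{-pN/3}$.*

When $q$ is small, (ii) and (iii) suggest that $m$ bits allow it to be estimated with a variance of order
$$v_{n,m}(k)=\frac k{n^2}+\frac{k^2\,\ell(n/k)}{m\,n\,(n+k)} .\tag{2}$$
This has to be balanced against the squared bias $k^{-4\alpha}$. We therefore introduce
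$$r_\alpha(n,w)=\max_{k>0}\min\Big\{k^{-4\alpha},\frac{k(k\wedge n)}{n^2w}\Big\}=\min\Big\{(n^2w)^{-\frac{2\alpha}{1+2\alpha}},\ (nw)^{-\frac{4\alpha}{1+4\alpha}}\Big\}.$$

## 3. Main results

**Theorem 1.** *Let $\alpha,R>0$ and $M>1$. For $n\ge n_0(\alpha,R,M)$ and every integer $m\ge\log^4n$,*
$$\inf_{\widehat\theta\in\mathcal A(n,m)}\ \sup_{f\in\mathcal F(\alpha,R,M)}\mathbb E(\widehat\theta-\theta)^2\ \asymp\ \frac1n+n^{-\frac{8\alpha}{1+4\alpha}}+r_\alpha\Big(n,\frac m{\ell(m/n^{4\alpha})}\Big),$$
*with constants depending only on $\alpha,R,M$.*

*If $\alpha>1/4$ and $m/(\log^4n+n^{1/(2\alpha)-1}\log n)\to\infty$, there are estimators in $\mathcal A(n,m)$ such that*
$$\sup_{f\in\mathcal F(\alpha,R,M)}n\,\mathbb E(\widehat\theta-\theta-L_n)^2\to0.\tag{3}$$

**Comments.**

1) Property (3) implies that $\sqrt n(\widehat\theta-\theta)$ converges in law to $\mathcal N(0,\operatorname{Var}(2f(X_1)))$. The estimator is therefore efficient [17].

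2) The least memory that preserves the unconstrained rate has the following order.

| Smoothness | Number of bits |
|---|---|
| $\alpha<1/4$ | $n\log n$ |
| $\alpha=1/4$ | $n$ |
| $1/4<\alpha<1/2$ | $n^{1/(2\alpha)-1}\log n$ |
| $\alpha\ge1/2$ | at most $\log^4n$ |

Below $1/4$, one cannot gain more than a constant factor over storing every observation to polynomial precision. Above $1/4$, the memory is polynomially smaller than the number $n^{1/(4\alpha)}$ of histogram bins.

3) The same rates hold for the densities in a Hölder ball of index $\alpha\le1$. Such a ball is contained in some $\mathcal F(\alpha,R,M)$, and Proposition 2 below allows smooth perturbations.

We now turn to the case where $\alpha$ and $R$ are unknown.

**Theorem 2.** *Let $0<\gamma<1$, $m=\lfloor n^\gamma\rfloor$ and $M>1$.*

*(i) There is an estimator $\widehat\theta\in\mathcal A(n,m)$, depending only on $n,\gamma,M$, such that for all $\alpha,R>0$ and $n\ge n_0(\alpha,R,M,\gamma)$,*
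$$\sup_{f\in\mathcal F(\alpha,R,M)}\mathbb E(\widehat\theta-\theta)^2\le C(\alpha,R,M,\gamma)\Big[\frac1n+r_\alpha\Big(n,\frac m{\log^2n}\Big)\Big].$$
*It satisfies (3) for every $\alpha>1/(2+2\gamma)$ and $R>0$.*

*(ii) Let $0<\alpha<1/(2+2\gamma)$ with $\alpha\ne\gamma/4$, and let $R,\delta>0$. Suppose that a sequence of estimators in $\mathcal A(n,m)$ has quadratic risk $O(n^{-\delta}r_\alpha(n,m))$ at the uniform density. Then, for large $n$, its maximal risk over $\mathcal F(\alpha,R,M)$ is at least $c\,r_\alpha(n,m/\log^2n)$, where $c=c(\alpha,R,M,\gamma,\delta)>0$.*

**Comments.**

1) The assumption in (ii) holds for any estimator that is minimax up to logarithms at some smoothness larger than $\alpha$. For the values of $\alpha$ covered by (ii), adaptation thus replaces $m/\log n$ by $m/\log^2n$. We do not claim optimality at $\alpha=\gamma/4$.

2) One might expect two logarithmic losses: that of Efromovich and Low, and another from sharing the memory between about $\log n$ levels. A preliminary screening of the levels avoids paying both.

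Our last result concerns independent observations with law $P$ on $K$ letters. An *$\varepsilon$-test* accepts with probability at least $2/3$ if $P$ is uniform. It rejects with probability at least $2/3$ if $P$ is at total variation distance at least $\varepsilon$ from the uniform law.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $K,n\ge2$, $m\ge1$ and $0<\varepsilon\le1/240$.*

*(i) If $\mathcal A(n,m)$ contains an $\varepsilon$-test, then $\varepsilon^4\ge c\,v_{n,m}(K)$.*

*(ii) If $\varepsilon^4\ge C\,v_{n,m}(K)$ and $m\ge C\log n$, then $\mathcal A(n,m)$ contains an $\varepsilon$-test.*

Hence, once $n$ exceeds a large multiple of $\sqrt K/\varepsilon^2$, the least memory is of order
$$\frac{K^2\,(1+|\log(n/K)|)}{n(n+K)\,\varepsilon^4},$$
up to an additive term $O(\log n)$.

## 4. An information inequality

In this section $k,n,m$ are positive integers and $C$ is an absolute constant.

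**Proposition 1.** *Let $X_1,\dots,X_n$ be independent, and let $Z_t$ be the states of a deterministic one-pass algorithm with $m$ bits. Let $\zeta_t=\zeta_t(X_t)\in\mathbb R^k$ be centered vectors with at most one nonzero coordinate, such that $|\zeta_{t,i}|\le2$ and $\mathbb E\zeta_{t,i}^2\le2/k$. Then*
$$\mathbb E\Big\|\mathbb E\Big[\sum_{t=1}^n\zeta_t\,\Big|\,Z_n\Big]\Big\|^2\le C\min\Big\{n,\ \frac{m(1+n/k)}{\ell(n/k)}\Big\}.\tag{4}$$

Let $g$ vanish outside $[0,1)$, with $|g|\le1$ and $\int g=0$. For $u\in[-1/2,1/2]^k$, define the density
$$f_u(x)=1+\sum_{i=0}^{k-1}u_i\,g(kx-i).$$
Let $\mathbb P_0$ correspond to $u=0$. Let $\overline{\mathbb P}$ correspond to drawing $u$ uniformly from $[-\epsilon,\epsilon]^k$, where $0<\epsilon\le1/2$, and then sampling from $f_u$.

**Proposition 2.** *For every one-pass algorithm with $m$ bits, the laws of $(Z_n,\omega)$ satisfy*
$$\mathrm{KL}\big(\overline{\mathbb P}^{(Z_n,\omega)}\,\big\|\,\mathbb P_0^{(Z_n,\omega)}\big)\le\frac{C\epsilon^4}{v_{n,m}(k)} .$$

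**Comments.**

1) When the $\zeta_t$ are scores, the left side of (4) is the trace of the Fisher information of $Z_n$. Bounds on this quantity for quantized observations are due to Barnes, Han and Özgür [3].

2) Inequality (4) is false for a general $m$-bit function of the sample. If the $\zeta_t$ are uniform signed basis vectors and $n\gg k\ge m$, the signs of $m$ coordinates of their sum give a left side of order $mn/k$.

3) The logarithm for $n>k$ comes from adding information over time scales, an idea of Braverman, Garg and Woodruff [7]; see also [8]. Accumulating the divergence one observation at a time is the approach of [11]. The proof combines these ideas with two further steps. A convex potential controls the cells with exceptional counts, and an integration by parts bounds the posterior mean by the Fisher information.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Sections 5.1, 5.2 and 5.5. Elsewhere they may depend on $\alpha,R,M,\gamma$ unless otherwise stated, and $n$ is large. Entropies $H$ are measured in nats, so that $H(Z_t)\le m$.

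### 5.1. Proof of Proposition 1

We extend time to $\mathbb Z$ by freezing the state and setting $\zeta_t=0$ outside $\{1,\dots,n\}$. Write $S_{s,t}=\sum_{s<r\le t}\zeta_r$.

**Lemma 2.** *Let $t_0<t_1\le t_2$ and $\nu=(t_1-t_0)/k$. Put $\chi=\nu$ if $\nu\ge1$, and $\chi=1/\ell(\nu)$ otherwise. Then*
$$\mathbb E\big\|\mathbb E[S_{t_0,t_1}\mid Z_{t_0},Z_{t_2}]\big\|^2\le144\,\chi\,\big[H(Z_{t_2}|Z_{t_0})-H(Z_{t_2}|Z_{t_1})\big]+32(\chi\wedge1)\,m .$$

*Proof.* Let $A=1\vee\nu$. We treat separately the coordinates truncated at $A$ and their excess over $3A$.

*Control of the truncated coordinates.* Let $S=S_{t_0,t}$ with $t_0\le t\le t_1$. Since $\zeta_r$ has at most one nonzero coordinate, $e^{\langle a,\zeta_r\rangle}-1=\sum_i(e^{a_i\zeta_{r,i}}-1)$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ then gives
$$\log\mathbb Ee^{\langle a,S\rangle}\le\nu\sum_ia_i^2e^{2|a_i|},\qquad a\in\mathbb R^k .$$
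Let $V$ take finitely many values, and set $\mu=\mathbb E[S|V]$. We apply the variational formula for the Kullback–Leibler divergence to each conditional law of $S$. For any $a=a(V)$, this yields
$$\mathbb E\sum_i\big(a_i\mu_i-\nu a_i^2e^{2|a_i|}\big)\le I(S;V),$$
where $I$ is the mutual information.

Choose $a_i=\operatorname{sign}(\mu_i)(|\mu_i|\wedge A)/(4\chi)$. Then $\nu e^{2|a_i|}/(4\chi)\le1/2$. Indeed, this quantity is at most $e^{1/2}/4$ if $\nu\ge1$, and at most $\ell(\nu)e^{1-\ell(\nu)/2}/4$ otherwise. Hence
$$\mathbb E\sum_i(\mu_i^2\wedge A^2)\le8\chi\,I(S;V).\tag{5}$$

*Control of the excess.* Let $\varphi(x)=(|x|-3A)_+^2$ and $\mu^t=\mathbb E[S_{t_0,t}|Z_{t_0},Z_t]$. The observation $X_{t+1}$ is independent of the past, and $Z_{t+1}$ is a function of $(Z_t,X_{t+1})$. Therefore
$$\mu^{t+1}=\mathbb E[\mu^t+\zeta_{t+1}\mid Z_{t_0},Z_{t+1}].$$
The function $\varphi$ is convex, has a $2$-Lipschitz derivative, and vanishes on $[-A-2,A+2]$. Thus, for every real $x$,
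$$\mathbb E\varphi(x+\zeta_{t+1,i})\le\varphi(x)+\frac2k\,\mathbb 1_{|x|\ge A}.$$
Since $S_{t_0,t}$ is independent of $Z_{t_0}$, we have $I(S_{t_0,t};Z_{t_0},Z_t)\le m$. By (5), the expected number of indices $i$ with $|\mu_i^t|\ge A$ is at most $8\chi m/A^2$. Jensen's inequality and summation over $t$ give
$$\mathbb E\sum_i\varphi(\mu_i^{t_1})\le16\,\nu\chi m/A^2\le16(\chi\wedge1)m.\tag{6}$$

Now take $V=(Z_{t_0},Z_{t_2})$ and $\mu=\mathbb E[S_{t_0,t_1}|V]$. Then $\mu=\mathbb E[\mu^{t_1}|V]$, so (6) also holds for $\mu$. Moreover,
$$I(S_{t_0,t_1};V)\le I(X_{t_0+1},\dots,X_{t_1};Z_{t_2}\mid Z_{t_0})=H(Z_{t_2}|Z_{t_0})-H(Z_{t_2}|Z_{t_1}).$$
The lemma follows from (5), (6) and the inequality $x^2\le18(x^2\wedge A^2)+2\varphi(x)$. ∎

Let $\mathcal I$ be the left side of (4). Clearly $\mathcal I\le\mathbb E\|S_{0,n}\|^2\le2n$. If $n\le k$, Lemma 2 with $t_0=0$ and $t_1=t_2=n$ finishes the proof.

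Assume that $n>k$. Fix an integer $N\in[k,n]$, and set
$$\Delta_t=\mathbb E[S_{t-2N,\,t-N}\mid Z_{t-2N},Z_t].$$
This vanishes unless $1\le t\le3n$.

Let $\mathcal T$ be a residue class modulo $2N$. Prescribing the states $(Z_t)_{t\in\mathcal T}$ imposes a separate condition on each of the independent blocks of observations between consecutive times of $\mathcal T$. Hence
$$\mathbb E\Big[\sum_{t\in\mathcal T}S_{t-2N,t-N}\,\Big|\,(Z_t)_{t\in\mathcal T}\Big]=\sum_{t\in\mathcal T}\Delta_t .$$
The terms on the right are orthogonal, because $\Delta_t$ is centered given the observations up to time $t-2N$. The conditioning variables include $Z_n$, since the state is frozen after time $n$. Thus
$$\mathbb E\Big\|\mathbb E\Big[\sum_{t\in\mathcal T}S_{t-2N,t-N}\,\Big|\,Z_n\Big]\Big\|^2\le\sum_{t\in\mathcal T}\mathbb E\|\Delta_t\|^2.$$

The sums of $S_{t-2N,t-N}$ over $\mathcal T$ and over $\mathcal T+N$ add up to $S_{0,n}$. Averaging over $\mathcal T$ and applying Lemma 2, we obtain
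$$\mathcal I\le\frac2N\sum_{t=1}^{3n}\mathbb E\|\Delta_t\|^2\le\frac Ck\sum_{t=1}^{3n}\big[H(Z_t|Z_{t-2N})-H(Z_t|Z_{t-N})\big]+\frac{Cnm}N .$$
We add these inequalities for $N=k,2k,\dots,2^Qk$, where $Q=\lfloor\log_2(n/k)\rfloor$. For each $t$ the entropies telescope, with a total of at most $m$. Therefore $(Q+1)\mathcal I\le Cnm/k$, which proves (4). ∎

### 5.2. Proof of Proposition 2

By conditioning on $\omega$, we may assume that the algorithm is deterministic. Expectations refer to $\overline{\mathbb P}$. Let $\mathcal K_t$ be the divergence between the two laws of $Z_t$, and let $\bar u^t=\mathbb E[u|Z_t]$.

Given $Z_t$, the observation $X_{t+1}$ has density $f_{\bar u^t}$ under $\overline{\mathbb P}$ and is uniform under $\mathbb P_0$. Data processing, the chain rule and the bound of the Kullback–Leibler divergence by the chi-square divergence give
$$\mathcal K_{t+1}\le\mathcal K_t+\mathbb E\int(f_{\bar u^t}-1)^2\le\mathcal K_t+\frac1k\,\mathbb E\|\bar u^t\|^2.\tag{7}$$

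For fixed $u$, the scores $\zeta_{t,i}=g(kX_t-i)/f_u(X_t)$ satisfy the assumptions of Proposition 1. Put $\sigma^t=\mathbb E[\zeta_1+\dots+\zeta_t\mid u,Z_t]$. The probability $p_u(z)$ that $Z_t=z$ given $u$ is a polynomial in $u$, and $\partial_ip_u(z)=p_u(z)\,\sigma_i^t(u,z)$. Integration by parts gives
$$\int_{-\epsilon}^{\epsilon}u_i\,p_u(z)\,du_i=\int_{-\epsilon}^{\epsilon}\frac{\epsilon^2-u_i^2}2\,\partial_ip_u(z)\,du_i .$$
Consequently $\bar u^t_i=\mathbb E\big[\tfrac12(\epsilon^2-u_i^2)\sigma_i^t\,\big|\,Z_t\big]$, and Jensen's inequality yields
$$\mathbb E\|\bar u^t\|^2\le\frac{\epsilon^4}4\,\mathbb E\|\sigma^t\|^2.$$
We apply Proposition 1 conditionally on $u$, freezing the state and setting the $\zeta_r$ to zero after time $t$. Summing (7), we get
$$\mathcal K_n\le C\epsilon^4\min\Big\{\frac{n^2}k,\ \frac{mn(n+k)}{k^2\ell(n/k)}\Big\}\le\frac{C\epsilon^4}{v_{n,m}(k)} .\qquad∎$$

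### 5.3. Proof of Theorem 1

Write $v=v_{n,m}$. Let $\rho$ be the minimum of $k^{-4\alpha}+v(k)$ over the powers of two. The following lemma is proved in the Appendix.

**Lemma 3.** *The function $v(k)/\sqrt k$ is nondecreasing and $v(k)/k^3$ is nonincreasing. For large $n$ and $m\ge\log^4n$,*
$$\rho\asymp n^{-8\alpha/(1+4\alpha)}+r_\alpha\big(n,m/\ell(m/n^{4\alpha})\big).$$

**Lower bound.** The term $1/n$ is the usual two-point bound in the model $f=1+u\psi$, where $\theta=1+u^2$ and $u$ is near a small positive constant.

Now take $g=\psi$, a power of two $k$, and $\epsilon=c_0k^{-\alpha}$ with $c_0\le\min(R,M-1,1/2)$. Every $f_u$ in the support of the prior belongs to $\mathcal F(\alpha,R,M)$, and $\theta(f_u)=1+\|u\|^2/k$. The variable $\|u\|^2/(k\epsilon^2)$ lies in $[0,1]$ and has mean $1/3$. It therefore exceeds $1/6$ with probability at least $1/5$.

Let $\Omega=\{\widehat\theta\ge1+\epsilon^2/12\}$. If the maximal risk of $\widehat\theta$ is at most $x\epsilon^4/144$, Markov's inequality gives
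$$\mathbb P_0(\Omega)\le x,\qquad\overline{\mathbb P}(\Omega)\ge(1-x)/5.\tag{8}$$

Choose the smallest $k$ with $v(k)\ge k^{-4\alpha}$. Then $k\ge2$ and $\rho\le2(k/2)^{-4\alpha}$. For small $c_0$, Proposition 2 and Pinsker's inequality give $\overline{\mathbb P}(\Omega)-\mathbb P_0(\Omega)\le1/20$. Hence $x\ge1/8$, and the maximal risk is at least $c\rho$.

**Upper bound.** Let $2^J$ attain $\rho$, so that $n^c\le2^J\le n^2$. Choose $J_0$ with $2^{J_0}\asymp\log n$, and set
$$\widehat\theta=\widehat\theta_{J_0}+\sum_{J_0\le j<J}\widehat q_j .$$
The first term needs $O(\log^2n)$ bits. The estimators $\widehat q_j$ are computed in parallel, and level $j$ is allowed
$$b_j=\frac m6\Big(\frac1J+\frac1{(J-j)^2}\Big)$$
bits. Then $\sum_jb_j\le m/2$ and $b_j\ge cm/\log n\ge c\log^3n$. We distinguish two cases according to $k=2^j$.

*Case $k^{1+\alpha}\ge n$.* We subsample, with $N=n$ and
$$p\asymp\min\Big\{1,\frac{b_j}{(k\wedge n)\ell(n/k)}\Big\},$$
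chosen so that the budget is respected. Since $pn\ge c\log^2n$, overflows add at most $n^{-2}$ to the risk. In this case $q_j/(k\wedge n)\le R^2k/n^2$. Lemma 1 gives
$$\mathbb E(\widehat q_j-q_j)^2\le\frac{Ck}{pn^2}\le Cv_{n,b_j}(k).$$

*Case $k^{1+\alpha}<n$.* We hash with $w\asymp b_j/\log n$, and average over $\lfloor n/N\rfloor$ blocks of length $N=n\wedge\lceil k^{1+2\alpha}\rceil$. Since $q_j\le2R^2k/N$, Lemma 1 gives
$$\mathbb E(\widehat q_j-q_j)^2\le C\Big(\frac{\log n}{b_j}+\frac1k\Big)\frac{k^2}{nN}.$$
If $N=n$, this is at most $Cv_{n,b_j}(k)$, because $\ell(n/k)\ge c\log n$. Otherwise $k\le n^{1/(1+2\alpha)}$, and the bound is at most
$$C\,\frac{k^{-2\alpha}}n+C\,\frac{k^{1-2\alpha}\log^2n}{nm}.\tag{9}$$

We add the errors by Minkowski's inequality. By Lemma 3,
$$\sum_{j<J}\sqrt{v_{n,b_j}(2^j)}\le C\sqrt{v(2^J)}\sum_{j<J}(J-j)2^{-(J-j)/4}\le C\sqrt\rho .$$
The first terms in (9) contribute at most $C/(n\log^{2\alpha}n)$ to the risk. If $\alpha\ge1/2$, the second terms contribute at most $C\log^4n/(nm)$. If $\alpha<1/2$, they increase geometrically and contribute at most
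$$Cn^{-4\alpha/(1+2\alpha)}\,\frac{\log^2n}m\le Cr_\alpha(n,m)\le C\rho.$$
For the first inequality, we compare with the two terms defining $r_\alpha(n,m)$. The first comparison uses $\log^2n\le\sqrt m$. The second uses $n^{-4\alpha/(1+2\alpha)}\log^2n\le Cn^{-4\alpha/(1+4\alpha)}$.

Combining these bounds with (1) and $\sum_{j\ge J}q_j\le C\sqrt\rho$, we find
$$\mathbb E(\widehat\theta-\theta-L_n)^2\le C\rho+\frac Cn\Big(\frac1{\log^{2\alpha}n}+\frac{\log^4n}m\Big).$$
Since $\mathbb EL_n^2\le4M^2/n$, the upper bound follows. Under the assumptions made for (3), Lemma 3 gives $n\rho\to0$, so (3) follows as well. ∎

### 5.4. Proof of Theorem 2

**Lower bound.** Choose a power of two $k$ with $k^{-4\alpha}\asymp r_\alpha(n,m/\log^2n)$. Since $\gamma\ne4\alpha$, we have $\ell(n/k)\asymp\log n$, and hence $k^{-4\alpha}\le Cv_{n,m}(k)\log n$. With $\epsilon=c_0k^{-\alpha}$, the divergence in Proposition 2 is at most $Cc_0^4\log n$.

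The assumption at the uniform density gives $\mathbb P_0(\Omega)=O(n^{-\delta})$. If the maximal risk were at most $\epsilon^4/288$, then (8) would give $\overline{\mathbb P}(\Omega)\ge1/10$. The divergence would then be at least
$$\overline{\mathbb P}(\Omega)\log\frac1{\mathbb P_0(\Omega)}-\log2\ge\frac\delta{10}\log n-O(1).$$
This is impossible for small $c_0$ and large $n$, which proves (ii).

**Notation for the upper bound.** Let $\eta=\min(\gamma,1-\gamma)/10$. Let $w_0=\lfloor c_1m/\log^2n\rfloor$, where $c_1=c_1(\gamma,M)$ is small. Choose $J_0$ with $2^{J_0}\asymp m/\log^2n$. We compute $\widehat\theta_{J_0}$ on the whole sample, using $o(m)$ bits.

Let $\mathcal J=\{j\ge J_0:2^j\le nm\}$, and let $\Lambda$ be a power of two with $|\mathcal J|\le\Lambda\le C\log n$. For $k=2^j$, set
$$\tau_j^2=\frac{k(k\wedge n)}{n^2w_0}+n^{-1-\eta},\qquad d_j=n^{3\eta}\,\frac{k\wedge n}{nm}.$$
For large $n$,
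$$d_j\le n^{-\eta}\tau_j,\qquad n^{2\eta}k/n^2\le n^{-\eta}\tau_j^2.\tag{10}$$
The second inequality is checked separately for $k\le n^{1-4\eta}$ and $k>n^{1-4\eta}$.

**Step 1: an estimator for one level.** Let $j\in\mathcal J$, $n/\log n\le n'\le n$ and $m/\log^5n\le w\le m$. We define an estimator $\widehat q$ that uses at most $2n'$ observations and $O(w\log n)$ bits.

* If $k\le n$, compute a pilot $\tilde q=U^H$ on one block of $n'$ observations, and set $N=2\vee\lceil k/(\tilde q_++k/n')\rceil$. Then average $U^H$ over $B=\lfloor n'/N\rfloor$ new blocks of length $N$. Both stages use $w$ counters.
* If $k>n$, compute $U^S$ on $n'$ observations, with $p\asymp w/n$.

Overflows have probability $O(e^{-n^c})$, and the contribution of these estimators to (13) below is bounded by $M$. We may therefore ignore overflows.

Let $\mathcal X$ be the $\sigma$-field generated by the observations and the pilots. We claim that, outside an $\mathcal X$-measurable event of probability $O(n^{-\eta})$,
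$$\mathbb E[(\widehat q-q_j)^2\mid\mathcal X]\le C(M)\,\frac{n^2w_0}{n'^2w}\,\tau_j^2+q_jd_j.\tag{11}$$

Suppose first that $k\le n$. By Lemma 1, $|\tilde q-q_j|\le\frac12(q_j+k/n')$ outside an event of probability $O(1/w+1/k)$. When this holds, $k/N\asymp q_j+k/n'$. Let $U^{(1)},\dots,U^{(B)}$ be the values of $U$ on the new blocks, and let $\bar U$ be their average. The left side of (11) is at most
$$(\bar U-q_j)^2+\frac4{wB}\Big[\Big(q_j+\frac k{N-1}\Big)^2+\frac1B\sum_b(U^{(b)}-q_j)^2\Big].$$
We apply Lemma 1(i) and Markov's inequality, given the pilot. Outside an event of probability $O(n^{-\eta})$, the first term is at most $n^{2\eta}(q_j/n+k/n^2)$ and the bracket is at most $C(M)(k/N)^2$. The second term is then at most $C(M)\frac k{wn'}(q_j+k/n')$. Now (11) follows from (10) and $k\ge cm/\log^2n$.

Suppose next that $k>n$. The term $(U-q_j)^2$ is bounded in the same way. By Lemma 1(ii), the conditional variance is at most $Ck^2V/(pn'^4)$, where $V=\sum_iN_i^2(N_i-1)^2$.

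Each $N_i$ is binomial with mean at most $Mn'/k\le M$. The first two moments of each summand of $V$ are therefore at most $C(M)(n'/k)^2$. Increasing functions of distinct multinomial counts have nonpositive covariance [15]. Hence both $\mathbb EV$ and $\operatorname{Var}V$ are at most $C(M)n'^2/k$. By Chebyshev's inequality, $V\le C(M)n'^2/k$ outside an event of probability $O(k/n'^2)=O(n^{-\eta})$. This proves (11).

**Step 2: screening.** On the first half of the sample we use successive elimination, as in adaptive sensing and bandit problems [14, 16]. Initially all the levels in $\mathcal J$ survive.

In round $s=0,\dots,\log_2\Lambda$, take the $\Lambda2^{-s}$ highest surviving levels, or all of them if there are fewer. Apply Step 1 to these levels in parallel, on new observations, with
$$n'=\lfloor2^{-s/4}n/30\rfloor,\qquad w=2^sw_0.$$
Eliminate those for which $\widehat q\le\kappa\tau_j$, where $\kappa=\kappa(M)$ is large. The rounds use at most $n/2$ observations and $C\Lambda w_0\log n\le m/2$ bits.

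For the analysis, define the estimators for all levels and rounds, whether or not they are computed. They are independent given $\mathcal X$. On an $\mathcal X$-measurable event $\Gamma$ of probability at least $1-n^{-\eta/2}$, all of them satisfy (11), whose right side is at most $C(M)2^{-s/2}\tau_j^2+q_jd_j$.

Let $J$ be the smallest $j\in\mathcal J$ with $R^22^{-2j\alpha}\le\tau_j$, which exists for large $n$. By the definition of $r_\alpha$ and the inequality $\tau_{j+1}\le2\tau_j$,
$$\tau_J^2\le C\big(r_\alpha(n,w_0)+n^{-1-\eta}\big).$$
(If $J=J_0$, then $\tau_J^2\le2n^{-1-\eta}$ directly.) Let $\xi$ be the number of final survivors $j\ge J$. We claim that
$$\mathbb E\xi^2\le C,\qquad(q_j\wedge\Lambda\tau_j)^2\,\mathbb P(j\text{ is eliminated})\le C\tau_j^2.\tag{12}$$

For $j\ge J$ we have $q_j\le\tau_j$. On $\Gamma$, such a level passes each test with conditional probability at most $1/16$, provided $\kappa$ is large. Suppose that at most $y=\Lambda2^{-s}$ of these levels survive before round $s$. They are then all tested, and more than $y/2$ of them pass with conditional probability at most $2^y16^{-y/2}=2^{-y}$. If this first happens in round $s$, then $\xi\le y$. If it never happens, then $\xi=0$. Thus
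$$\mathbb E\xi^2\le\sum_{y\ge1}y^22^{-y}+\Lambda^2\,\mathbb P(\Gamma^c)\le C.$$

The second claim in (12) is obvious if $q_j\le2\kappa\tau_j$. Otherwise we sum Chebyshev's inequality over the rounds and use (10). This bounds the probability of elimination by $C\tau_j^2/q_j^2+Cn^{-\eta/2}$, which is enough.

**Step 3: penalization.** Let $a_j$ be the rank of $j$ among the survivors, counted from the highest level. Put $a_j=\Lambda$ for eliminated levels. Then $\sum_ja_j^{-2}\le3$.

Cut the second half of the sample into $P$ parts, where $P\ge6/\eta$ is a fixed odd integer. On each part and for each $j$, run $\lceil\log n\rceil$ copies of Step 1 with $n'=\lfloor n/(4P)\rfloor$ and $w=\lfloor w_0/a_j^2\rfloor$. The copies share their observations and their pilot, and are otherwise independent. Take the median over the copies, then the median over the parts, and call the result $\widehat q_j$. This uses $Cw_0\log^2n\le m/2$ bits.

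We argue conditionally on Step 2. By the inequalities of Chebyshev and Hoeffding, each inner median differs from $q_j$ by at most twice the square root of the right side of (11), except with probability $O(n^{-\eta})$. For the outer median this probability is $O(n^{-\eta P/2})=O(n^{-3})$. Hence, with probability $1-O(n^{-2})$,
$$|\widehat q_j-q_j|\le\kappa'a_j\tau_j+2\sqrt{q_jd_j}\qquad\text{for all }j\in\mathcal J,$$
where $\kappa'=\kappa'(\gamma,M)$. We set $\operatorname{pen}(j)=(\kappa'+1)a_j\tau_j$ and define
$$\widehat\theta=\widehat\theta_{J_0}+\min\Big\{M,\ \sum_{j\in\mathcal J}\big(\widehat q_j-\operatorname{pen}(j)\big)_+\Big\}.\tag{13}$$
As in [18], the sum is the supremum of a penalized criterion, taken here over the subsets of $\mathcal J$.

On the above event, the $j$-th term lies in $[0,2q_j]$, because $2\sqrt{q_jd_j}\le q_j+\tau_j$. Its error is therefore at most $q_j$. The error is also at most
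$$C(q_j\wedge a_j\tau_j)+2\sqrt{q_jd_j}.$$
Truncation at $M$ can only reduce the total error, since $\sum_jq_j\le M$. There remain three contributions to bound.

First, the levels $j\ge J$, including those beyond $\mathcal J$, contribute at most $\sum_{j\ge J}q_j\le C\tau_J$.

Second, a surviving level $j<J$ has $a_j\le\xi+J-j$. By (12), $\mathbb E(q_j\wedge a_j\tau_j)^2\le C(J-j)^2\tau_j^2$. Moreover,
$$\sum_{J_0\le j<J}(J-j)\tau_j\le C\tau_J+C\Lambda^2n^{-(1+\eta)/2}.$$

Third, $q_jd_j\le n^{-\eta}\tau_J^2$ for $J_0\le j<J$. If $\alpha\ge1/2$, this follows from $q_jd_j\le R^2n^{3\eta}/(nm)$. If $\alpha<1/2$, the function $k^{-2\alpha}\sqrt{k(k\wedge n)}$ is nondecreasing on $[1,2^J]$. This is clear for $\alpha\le1/4$, and for $\alpha>1/4$ it holds because $2^J\le n$. We then get $q_jd_j\le n^{3\eta}\tau_J^2\sqrt{w_0}/m$, which gives the claim.

Minkowski's inequality and (1) now yield, uniformly over $\mathcal F(\alpha,R,M)$,
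$$\mathbb E(\widehat\theta-\theta-L_n)^2\le Cr_\alpha(n,m/\log^2n)+o(1/n).$$
The first term is $o(1/n)$ when $\alpha>1/(2+2\gamma)$. This proves (i). ∎

### 5.5. Proof of Theorem 3

**Lower bound.** Apply Proposition 2 with $g=\psi$, $k=\lfloor K/2\rfloor$ and $\epsilon=120\varepsilon$. The letters are the $2k$ half-cells. If $K$ is odd, we replace each observation by the last letter with probability $1/K$.

For $u=0$ the resulting law is uniform. In general its distance to the uniform law is at least $\sum_i|u_i|/(3k)$. By Markov's inequality, with probability at least $0.9$, at least half of the $|u_i|$ exceed $\epsilon/20$. The distance is then at least $\varepsilon$.

An $\varepsilon$-test therefore rejects with probability at least $0.6$ under $\overline{\mathbb P}$, and at most $1/3$ under $\mathbb P_0$. Pinsker's inequality gives $\varepsilon^4\ge cv_{n,m}(k)$. Finally, $v_{n,m}(K)\le27v_{n,m}(k)$ by Lemma 3.

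**Upper bound.** We restrict the alphabet and then compress it as in [9]. We use two known results.

(a) *Domain compression* [1]. There are absolute constants $c_2,c_3>0$ with the following property. For $2\le w\le w'$, there is a random map $h$ from $w'$ letters to $w$ letters such that, for any two laws at total variation distance $\delta$, their images are at distance at least $c_2\delta\sqrt{w/w'}$ with probability at least $c_3$.

(b) *Identity testing* [20]. A given law on $w$ letters can be tested against all laws at distance at least $\delta$, with any fixed error probability, from the counts of $O(\sqrt w/\delta^2)$ observations.

Let $\lambda=n/K$ and let $A$ be a large absolute constant. Set
$$w=2\vee\lceil A/(\lambda^2\varepsilon^4)\rceil,\qquad w'=K\wedge\big(w\vee\lceil A/\varepsilon\rceil\big),\qquad\pi=w'/K.$$
The assumption $\varepsilon^4\ge CK/n^2$ ensures that $w\le K$. Note that
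$$n\pi\varepsilon^2\ge\sqrt A\,w'/\sqrt w\ge\sqrt A.\tag{14}$$

Draw a uniform set $W$ of $w'$ letters and a map $h$ on $W$ as in (a). Record the counts of $h(X_t)$ for $X_t\in W$, stopping if their total exceeds $2n\pi$. Reject if this total differs from $n\pi$ by more than $\varepsilon n\pi/8$. Otherwise apply (b) to the image of the uniform law on $W$, at distance $c_2\varepsilon\sqrt{w/w'}/4$. By (14) there are enough observations for this test. Under the uniform law, the probability of rejection is arbitrarily small when $A$ is large.

Under an alternative $P$, the numbers $(1-KP(i))_+$ lie in $[0,1]$ and have average at least $\varepsilon$. By Chebyshev's inequality, with probability at least $1-4/A$,
$$\sum_{i\in W}\big(1/K-P(i)\big)_+\ge\varepsilon\pi/2.$$
If $|P(W)-\pi|>\varepsilon\pi/4$, the first check rejects with probability close to one, by (14). Otherwise the last display shows that $P(\cdot\,|W)$ is at distance at least $\varepsilon/4$ from the uniform law on $W$, so that (a) and (b) apply. The overall probability of rejection is thus at least $c_3/2$.

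We repeat this procedure on a fixed number of disjoint parts of the sample, and reject if any repetition does. This gives an $\varepsilon$-test, and it changes $n$ and $v_{n,m}(K)$ only by constant factors.

It remains to bound the memory, which is $\log_2\binom{\lfloor2\lambda w'\rfloor+w}{w}+O(1)$ bits. If $\lambda\le1$, then $w'=w$ and this is at most $C\lambda w\ell(\lambda)$. If $\lambda>1$, then $w'/w\le1+2\lambda^2$ and it is at most $Cw\ell(\lambda)$. In both cases it is bounded by
$$\frac{CA\,\ell(\lambda)}{\lambda(1+\lambda)\varepsilon^4}+C\log n.$$
This is at most $m$ when the constant in (ii) is large enough. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

Let $Y_t$ be the vector with coordinates $\sqrt k\,\psi(kX_t-i)$, and let $\beta=\mathbb EY_t$. Then $U$ and $U_i$ are the $U$-statistics with kernels $\langle Y_1,Y_2\rangle$ and $Y_{1,i}Y_{2,i}$. The matrix $\mathbb EY_1Y_1^\top$ is diagonal, with entries at most $M$. Hoeffding's variance formula gives
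$$\operatorname{Var}U\le\frac{4Mq}N+\frac{2M^2k}{N(N-1)},\qquad\mathbb EU_i^2\le\beta_i^4+\frac{4M\beta_i^2}N+\frac{2M^2}{N(N-1)}.$$
This proves (i). Since $\beta_i^2\le M^2/k$, we also have $\mathbb E\sum_iU_i^2\le C\big(q/(k\wedge N)+k/N^2\big)$.

Given the observations, the sum of squares in $U^H$ has mean $\sum_iD_i^2$ and variance $\frac2w\sum_{i\ne i'}D_i^2D_{i'}^2$. Furthermore,
$$\frac k{N(N-1)}\sum_iD_i^2=U+\frac k{N-1}.$$
For sampling without replacement, $\sum_{i\in W}U_i$ has conditional mean $pU$ and conditional variance at most $p\sum_iU_i^2$. These facts give (ii).

The number of retained observations is binomial with mean at most $MpN$, so Chernoff's inequality bounds the probability of an overflow. Before an overflow, the state consists of $a=2pk$ half-cell counts with sum at most $b=\lfloor2MpN\rfloor$. There are $\binom{a+b}a$ such vectors, and
$$\log\binom{a+b}a\le(a\wedge b)\log\frac{e(a+b)}{a\wedge b}.$$
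This proves (iii). ∎

### 6.2. Proof of Lemma 3

For $k\ne n$, the derivative with respect to $\log k$ of the logarithm of the second term in (2) is
$$2-\frac k{n+k}+\frac{\operatorname{sign}(k-n)}{\ell(n/k)}\in[1/2,3].$$
This gives both monotonicity statements. It follows that $\rho$ is of the order of the sum of the two values obtained by balancing $k^{-4\alpha}$ against each term of (2). The first term gives $n^{-8\alpha/(1+4\alpha)}$.

For the second term, put $x=m/n^{4\alpha}$ and $w=m/\ell(x)$. Let $k_*$ solve $k^{-4\alpha}=k(k\wedge n)/(n^2w)$. Then either $(k_*/n)^{2+4\alpha}$ or $(k_*/n)^{1+4\alpha}$ equals $x/\ell(x)$. Hence
$$\ell(n/k_*)\asymp\ell\big(x/\ell(x)\big)\asymp\ell(x).$$
At $k_*$, the second term of (2) is therefore of order $k_*^{-4\alpha}=r_\alpha(n,w)$. ∎
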